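# A Product Law for Search Space Transfer in Unbounded Bayesian Optimization with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization (BO) needs a search space, and when none is known it is often designed from previous tasks. We determine how much this can gain when the tasks have only the location of an optimum in common. Consider $K+1$ functions in the unit ball of a Matérn-$\nu$ reproducing kernel Hilbert space on $\mathbb R^d$. Each is optimized with $T$ noisy evaluations, while the other $K$ are known to accuracy $T^{-1/2}$ on regions containing that location. Up to factors polynomial in $K$ and $\log T$, we characterize the combinations of $K+1$ regrets that can be forced. If the tasks share a maximizer, their effective information gains *multiply* to at most the information gain of one task without transfer. On all of $\mathbb R^d$, where no uniform rate exists without transfer, the geometric mean of the simple regrets has the optimal rate $T^{-K/(2K+2)}$. This exponent is independent of dimension, smoothness and location. If the maximizers only lie in a common unit cube at an unknown place, all but $\lceil 2\nu/d\rceil$ tasks are solved at the minimax rate for a known cube, and this count is exact. One algorithm attains all these simple regret bounds without knowing which tasks are related.

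**Keywords:** Bayesian optimization · Transfer learning · Unknown search space · Minimax regret.

## 1 Introduction

Bayesian optimization maximizes an expensive function from a small number of noisy evaluations. Its guarantees usually assume that the user supplies a bounded region containing the optimum. When no such region is known, one can expand an initial guess [10, 21, 22] or learn a region from earlier tasks [13, 19].

Nguyen, Tran, Gupta and Le [17] combine the two ideas. They move a slowly growing box toward the optima of similar source tasks and observe large speed-ups. In their regret bound, however, the sources do not change the rate. This leaves two questions: (1) **rate:** can knowledge about the location of the optimum improve the regret exponent, and by how much per source? (2) **number of sources:** how many are needed before an unknown search space costs nothing?

If a source has one clear maximizer and the target shares it, the problem is trivial. But a source may have many nearly optimal regions, of which only one serves the target, and it may be flat where the target has a narrow peak. So sources cannot be guaranteed to help any one designated target. We ask instead how many tasks in a collection can be hard *at the same time*, when each is optimized with the others as sources. This is the usual leave-one-task-out protocol, and it also controls a new task drawn from the same distribution as the sources.

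In this paper, we answer both questions for the Matérn class with accurately known sources. Write the simple regret on task $i$ as $\sqrt{\gamma_i/T}$, ignoring factors polynomial in $K$ and $\log T$. Without transfer, $\gamma_i$ can be as large as the maximum information gain $G$ of the domain. For tasks that share a maximizer, we give an algorithm with

$$\gamma_0\,\gamma_1\cdots\gamma_K\le G,$$

and we show that every profile obeying this inequality can be forced. Thus $K$ sources take the $(K+1)$-th root of the information gain, on geometric average. The law holds even on $\mathbb R^d$, where $G=T$. We also find the exact form of the law when the maximizers are only close to each other, which answers the second question.

## 2 Related works

Perrone et al. [19] fit a box or an ellipsoid to the best source points, and Li et al. [13] learn promising regions from whole source datasets. Fauvel et al. [9] bound the regret on a search space learned from a simulator, in terms of its bias and intrinsic dimension. Other guarantees for transfer in BO assume that source and target are close in value [7] or differ by a simple function [15]. Azizi et al. [3] study sequences of finite-armed bandits with few optimal arms, with gains when the tasks are numerous. Our bounds need no similarity of values, and they change the exponent already for one source.

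For unknown search spaces, Ha et al. [10] prove approximate convergence. Tran-The et al. [22] and Nguyen et al. [17] give sub-linear regret bounds under a Gaussian process prior, which take effect once the box has reached the optimum. These bounds are not uniform in its location. On a known cube, the minimax simple regret for the Matérn class is $T^{-\nu/(2\nu+d)}$ up to logarithms [14, 20, 23]. We know of no earlier matching bounds for search space transfer in this class.

Several of our tools are borrowed. The reweighting rule is the Soft-Bayes update of Orseau et al. [18], used in the spirit of Clarkson's algorithm [5]. Counting the cubes on which a Sobolev function is far from a polynomial goes back to Birman and Solomjak [4]. Subsampling arms when many are good appears in [24]. Our bandit routine combines local polynomial bandits [16], elimination under misspecification [12], barycentric spanners [2] and an optimistic master [6, 16]. The leave-one-out argument follows [11], and the testing inequality follows [1]. The contribution is the product law, its extension to nearby optima, and the matching lower bounds.

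## 3 Preliminaries

Let $\mathcal F$ be the unit ball of the reproducing kernel Hilbert space (RKHS) of a unit-variance Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$. This space is the Sobolev space $H^s(\mathbb R^d)$, $s=\nu+d/2$, with an equivalent norm. Members of $\mathcal F$ are continuous and bounded by $1$.

A query at any $x\in\mathbb R^d$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. After at most $T\ge3$ queries the algorithm recommends a point $\hat x$. With $f^*=\sup_{\mathbb R^d}f$, the simple and cumulative regrets are

$$r_T=f^*-f(\hat x),\qquad R_T=\sum_{t\le T}\big(f^*-f(x_t)\big).$$

We write $\bar r_T$ and $\bar R_T$ for their expectations with the tasks and source data held fixed. Constants $c,C,C_0,\dots$ depend only on $d$, the kernel and $\sigma$. Put

$$\alpha=\frac d{2\nu+d},\qquad G(w)=\min\Big\{T,\ \max\{1,(Tw^{2\nu})^\alpha\}\Big\},\qquad G(\infty)=T.$$

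For fixed $w>0$, $G(w)$ is the maximum information gain of a cube of side $w$, and $\sqrt{G(w)/T}$ is the minimax simple regret on that cube, both up to logarithms.

A *cell* of level $\ell\ge0$ is a half-open dyadic cube of side $h=2^{-\ell}$. Let $\mathcal P$ be the polynomials of degree less than $s$, and let $e(f,Q)=\inf_{P\in\mathcal P}\sup_Q|f-P|$. There is $C_0\ge1$ such that all $f\in\mathcal F$ satisfy

$$\sum_{Q\text{ of level }0}\sup_Q|f|^2\le C_0,\qquad \sum_{Q\text{ of level }\ell}e(f,Q)^2\le C_0h^{2\nu}.\tag{1}$$

Indeed, the Sobolev embedding gives $\sup_Q|f|\le C\|f\|_{H^s(Q)}$ on a unit cube. The Bramble–Hilbert lemma, valid also for fractional $s$ [8], gives $\inf_{P\in\mathcal P}\|f-P\|_{H^s(Q)}\le C|f|_{H^s(Q)}$ there. Rescaling yields $e(f,Q)\le Ch^{\nu}|f|_{H^s(Q)}$ at side $h$. Squared Sobolev norms and seminorms are superadditive over disjoint cubes, which proves (1).

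## 4 Problem Setting

There are $K+1$ tasks $f_0,\dots,f_K\in\mathcal F$. The data of task $i$ are summarized by a *record* $(\mathcal X_i,\hat f_i)$. Here $\mathcal X_i$ is a nonempty finite union of level-0 cells, of any size and position, and $\hat f_i$ is a bounded function on it. Write $\hat f_i^*=\sup_{\mathcal X_i}\hat f_i$. When task $i$ is the target, the algorithm receives the other $K$ records in order and queries $f_i$. It does not see record $i$.

Fix $\eta\in[0,1/3]$. A point $x$ is *$\eta$-optimal* for $f$ if $f(x)\ge f^*-\eta$. Record $i$ is *valid* if $|\hat f_i-f_i|\le\eta$ on $\mathcal X_i$ and $\mathcal X_i$ contains an $\eta$-optimal point of $f_i$. Invalid records are allowed and may be arbitrary.

**Definition 1.** Let $1\le D\le\infty$ and $0\le w\le\min\{D,T^{1/d}\}$. A set $I$ of tasks is *$(w,D)$-aligned* if its records are valid and some closed axis-parallel cube $\mathcal C\subset[-D,D]^d$ of side $w$ contains, for each $i\in I$, an $\eta$-optimal point $x_i^*\in\mathcal X_i$ of $f_i$.

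The cube $\mathcal C$ is the unknown search space. The case $w=0$ is a shared optimum, and $D=\infty$ allows the cube to lie anywhere. The algorithm knows $T$, $\sigma$ and the kernel, but not $I$, $w$, $D$ or $\eta$.

## 5 Designing search spaces from source records

The search space we design is a random list of cells. We first build finite candidate sets, called seeds, and then shift probability within each seed toward cells that are good for the sources. Let

$$\mathcal G=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\},\qquad L=|\mathcal G|,\qquad \epsilon_\Gamma=\sqrt{\Gamma/T}\quad(\Gamma\in\mathcal G).$$

> **Algorithm 1**
>
> 1. Build the seeds (Section 5.1) and the distribution $q$ on cells (Section 5.2).
> 2. For each $\Gamma\in\mathcal G$, call $\mathrm{Run}(\Gamma,\lfloor T/L\rfloor)$.
> 3. Recommend a uniformly random query of the run with the highest average observation.
>
> $\mathrm{Run}(\Gamma,n)$: Draw $\lceil Z\Gamma\ln T\rceil$ independent cells from $q$, with $Z$ as in (3). Add one uniform point of $[0,\lceil C_0T^2\rceil)^d$. Spend $n$ queries on these sets, using the routine of Lemma 1 (Appendix A) with tolerance $4\epsilon_\Gamma$.

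### 5.1 Seeding Strategy

Let $\ell_T$ be the least level with $C_02^{-2\nu\ell_T}\le1/(4T)$. We use all levels $\ell\le\ell_T$ and all powers of two $1\le b\le2^{\ell_T+1}T$. An *$(\ell,b)$-block* is a cube $z+[0,2bh)^d$ with $h=2^{-\ell}$ and $z\in bh\mathbb Z^d$. It consists of $(2b)^d$ cells of level $\ell$. Each such cell lies in $2^d$ blocks, and each closed axis-parallel cube of side at most $bh$ lies in some block.

A cell $Q\subset\mathcal X_k$ is *$\Gamma$-rough for $k$* in either of two cases:

- it has level $0$ and $\sup_Q|\hat f_k|>\epsilon_\Gamma$;
- it has positive level and its parent cell $Q'$ satisfies $e(\hat f_k,Q')>\epsilon_\Gamma$.

For each $(\ell,b)$ we form two kinds of seeds:

- for each $\rho\in\mathcal G$, the *central seed* of all blocks meeting $[-\rho,\rho]^d$;
- for each source $k$ and $\Gamma\in\mathcal G$, the seed *owned by $k$* of all blocks containing a level-$\ell$ cell that is $\Gamma$-rough for $k$.

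The list has $S=O((K+1)\ln^3T)$ entries, some possibly empty.

### 5.2 Reweighting Strategy

A cell $Q\subset\mathcal X_k$ is *$\Gamma$-good for $k$* if

$$\sup_Q\hat f_k\ge\hat f_k^*-\epsilon_\Gamma\qquad\text{and}\qquad e(\hat f_k,Q)\le\epsilon_\Gamma.$$

Fix a nonempty seed of $(\ell,b)$-blocks. Let $\mathcal B_k(\Gamma)$ be the set of its blocks that contain a level-$\ell$ cell which is $\Gamma$-good for $k$. Start from the uniform distribution $p$ on the seed. For each source $k$ other than the owner, in increasing order, update

$$p\leftarrow(1-\lambda)\,p+\frac\lambda L\sum_{\Gamma\in\mathcal G}p\big(\,\cdot\mid\mathcal B_k(\Gamma)\big),\qquad\lambda=\frac1{K+2},\tag{2}$$

where $p(\cdot\mid\emptyset)=p$. Including the initial one, this produces at most $K+1$ distributions.

To sample from $q$, choose a nonempty seed uniformly and one of its distributions uniformly. Then draw a block from that distribution and a uniform level-$\ell$ cell of the block. Finally, set

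$$Z=4^dS(K+1)(K+2)L=O\big((K+1)^3\ln^4T\big).\tag{3}$$

### 5.3 Regret Analysis

For a resolution $h\in(0,1]$, put

$$m_h=\max\{1,(w/h)^d\},\qquad V_h=\min\{Th^{2\nu},(D/h)^d\}.$$

Here $m_h$ counts the cubes of side $h$ in $\mathcal C$. The number $V_h$ counts the cubes among which an optimum can be hidden, as limited by the norm bound and by the available room.

**Definition 2.** Numbers $\gamma_i\ge1$, $i\in I$, are *$(w,D)$-admissible* if, for some $h\in(0,1]$,

$$m_h\prod_{i\in I}\max\Big\{1,\frac{\gamma_i}{m_h}\Big\}\le V_h.\tag{4}$$

Since $\max_hV_h=G(D)$, admissibility for $w=0$ says exactly that $\prod_{i\in I}\gamma_i\le G(D)$.

**Theorem 1.** *Let $\Lambda=C(K+1)^{3/2}\ln^4T$ for a suitable $C$. For all tasks in $\mathcal F$, all records and every $\eta\in[0,1/3]$, there are numbers $\gamma_i\ge1$, one for each valid record, with the following properties.*

*(a) For every $(w,D)$ and every $(w,D)$-aligned set $I$, the numbers $(\gamma_i)_{i\in I}$ are $(w,D)$-admissible.*

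*(b) On target $i$, Algorithm 1 has $\bar r_T\le\Lambda\big(\sqrt{\gamma_i/T}+\eta\big)$.*

*(c) Given an input $\bar\gamma\ge1$, a single call of $\mathrm{Run}$ with budget $T$ has $\bar R_T\le\Lambda\sqrt{T\bar\gamma}$ on every target $i$ with $\gamma_i+T\eta^2\le\bar\gamma$.*

The idea for $w=0$ is as follows. Take the task that needs the finest cells at the shared optimum. It is rough there, and by (1) it is rough in only $O(Th^{2\nu}/\gamma_i)$ cells of all of $\mathbb R^d$. So it gives the other tasks a finite candidate list. If another task is still hard, its good cells have probability about $1/\gamma_i$ or less. Update (2) then multiplies the probability of the optimum by about $\gamma_i$, and this probability cannot exceed one. **The full proof is in Appendix A.**

Conversely, every admissible profile can be forced.

**Theorem 2.** *Let $\gamma_0,\dots,\gamma_K$ be $(w,D)$-admissible and let $\kappa\in(0,1]$. There are independent random tasks $f_0,\dots,f_K\in\mathcal F$, always $(w,D)$-aligned with $\eta=0$, such that every algorithm satisfies, on every target $i$,*

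$$\mathbb P\Big(r_T\ge c\kappa\sqrt{\gamma_i/T}\Big)\ge1-\kappa-\frac{2^{d+1}}{\gamma_i}.$$

*This holds even if the algorithm knows $w$, $D$ and the sources on all of $\mathbb R^d$.*

The root law also persists for identically distributed tasks.

**Theorem 3.** *Let $1\le j\le K+1$ be an integer, $g=G(D)^{1/j}\ge2$ and $\kappa\in(0,1]$. For every algorithm there is a distribution on $\mathcal F$ whose members share a maximizer in $[-D,D]^d$ and for which the following holds. If the target and $K$ exactly known sources are drawn independently from it, then*

$$\mathbb P\Big(r_T\ge c\kappa\sqrt{g/T}\Big)\ge\pi_j\Big(1-\kappa-\frac4g\Big),$$

*where $\pi_{K+1}=1$ and $\pi_j=j/(4(K+1))$ for $j\le K$.*

Recommending a random query turns both theorems into lower bounds on expected cumulative regret. **They are proved in Appendix B.**

## 6 Consequences in three scenarios

The experiments of [17] consider source optima that are close to the target's, far from it, or a mixture of both. We state what the theorems give in each case. The proofs are in Appendix C.

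### 6.1 Close optima

**Corollary 1 (shared optimum).** *Let $\eta\le T^{-1/2}$. If all $K+1$ tasks are $(0,D)$-aligned, the geometric mean of the $K+1$ values of $\bar r_T$ under Algorithm 1 is at most*

$$2\Lambda\sqrt{G(D)^{1/(K+1)}/T}.$$

*Moreover, fix $K$ and $D\in[1,\infty]$, and draw the tasks and records i.i.d. from a distribution $P$ under which they are almost surely $(0,D)$-aligned. Then*

$$\inf_{\rm algorithms}\ \sup_P\ \mathbb E\ln\max\{\bar r_T,T^{-1/2}\}=\frac12\ln\frac{G(D)^{1/(K+1)}}T+O(\ln\ln T).$$

For $D=\infty$ the rate is $T^{-K/(2K+2)}$. It is constant with no source, $T^{-1/4}$ with one and $T^{-1/3}$ with two.

For optima that are only close, put $v=\max\{1,w^d\}$ and

$$H_j(w)=\max\big\{G(w),\ v\,(T/v)^{1/j}\big\},\qquad j=1,2,\dots$$

**Corollary 2 (nearby optima).** *In any $(w,\infty)$-aligned set, all but at most $j-1$ tasks have $\gamma_i\le H_j(w)$. In particular, if $w\ge1$, all but $\lceil2\nu/d\rceil$ of them satisfy*

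$$\bar r_T\le\Lambda\big(\sqrt{G(w)/T}+\eta\big).$$

*This count is exact. Fix $w\ge1$ and $K+1\ge\lceil2\nu/d\rceil$. For large $T$, every algorithm has $\bar r_T\ge T^{c}\sqrt{G(w)/T}$ on $\lceil2\nu/d\rceil$ tasks of some $(w,\infty)$-aligned family with $\eta=0$.*

So when $d\ge2\nu$ and the records are accurate, at most one task pays for not knowing where in $\mathbb R^d$ the search space lies.

### 6.2 Distant optima

**Corollary 3 (safety).** *If the target has a maximizer in $[-D,D]^d$, $D\ge1$, then for arbitrary source records Algorithm 1 has $\bar r_T\le\Lambda(D^d/T)^{\nu/(2\nu+d)}$.*

For $D^d\le T$ this is, up to $\Lambda$, the minimax rate with $D$ known and no sources. Misleading sources therefore cost at most that factor in the worst case.

### 6.3 Mixed sources

**Corollary 4.** *Draw the tasks and records i.i.d., and fix $M$ axis-parallel cubes of side $w\le T^{1/d}$ anywhere in $\mathbb R^d$. Suppose that, with probability at least $1-\beta$, a task has a valid record whose region contains an $\eta$-optimal point in one of these cubes. Then for every $j\ge1$, with probability at least $1-\beta-M(j-1)/(K+1)$, Algorithm 1 has*

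$$\bar r_T\le\Lambda\big(\sqrt{H_j(w)/T}+\eta\big).$$

For $M=1$ and $w=0$, Theorem 3 shows that regret of order $\sqrt{H_j(0)/T}$ does occur with probability of order $j/(K+1)$.

### 6.4 Scope of the results

The bounds count target evaluations only, and they need well-explored sources. By (1), local polynomial regression produces a valid record from $\tilde O(U\eta^{-2-d/\nu})$ evaluations on a region of volume $U$ that contains a maximizer. This is typically far more than $T$. We work in the RKHS model rather than under the Gaussian process prior of [17]. The constants depend on $d$, and we make no claim about practical running time.

One best point per source would not be enough. Take two lists of $N$ disjoint unit cubes. Give each task two bumps of the same constant height: a common one at a random cube of the first list, and a private one at an independent random cube of the second. If each source reports only its private maximizer, the reports are independent of the target. Any algorithm then touches one of the target's bumps with probability at most $2(T+1)/N$, so its regret stays constant as $N\to\infty$.

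## Appendix A: Proof of Theorem 1

### A.1 Searching a list of sets

**Lemma 1.** *There is a routine that takes $\epsilon>0$, a budget $1\le n\le T$ and sets $Q_1,\dots,Q_M$, each a cell or a point, and has the following guarantee. If $f\in\mathcal F$ and one of the sets satisfies $\sup_Qf\ge f^*-\epsilon$ and $e(f,Q)\le\epsilon$, then $\bar R_n\le C(n\epsilon+\sqrt{Mn\ln T})$.*

*Proof.* Each query costs at most $2$, so we may assume $M\le n$. Let $n_0=\dim\mathcal P$.

*Local routines.* Each set $Q$ keeps a compact active set $A$, initially its closure, and works in phases $p=0,1,\dots$ At the start of a phase it chooses at most $n_0$ points $z_u\in A$ and continuous functions $c_u:A\to[-1,1]$ with

$$P(x)=\sum_uc_u(x)P(z_u)\qquad(P\in\mathcal P,\ x\in A).$$

To obtain them, take a basis of $\mathcal P|_A$, choose points maximizing the absolute determinant of its evaluation matrix, and apply Cramer's rule.

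The routine queries each $z_u$ exactly $\lceil8\sigma^24^p\ln T\rceil$ times. From the sample means $\bar y_u$ it forms $\hat g=\sum_uc_u\bar y_u$. It keeps the points with $\hat g(x)\ge\max_A\hat g-2\omega_p$, where $\omega_p=(n_0+1)(2^{-p}+\epsilon)$.

Consider the set $Q$ in the hypothesis. With probability at least $1-2T^{-3}$, all its sample means are within $2^{-p}$ of their expectations. Comparing with the best polynomial then gives $|\hat g-f|\le\omega_p$ on $A$. So a maximizer of $f$ on the closure of $Q$ is never removed, and every survivor of phase $p$ is within $4\omega_p$ of its value.

If the $t$-th query of this routine lies in phase $p$, then $t\le C4^p\ln T$. That query therefore has regret at most $C(\epsilon+\sqrt{\ln T/t})$; for $p=0$ this follows from the trivial bound $2$. Hence the average regret of its first $t$ queries is at most $C_3(\epsilon+\sqrt{\ln T/t})$, for a suitable $C_3$.

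*Master.* A local routine that has made $t$ queries receives the index

$$\text{(average of its observations)}+(C_3+3\sigma)\sqrt{\ln T/t},$$

which is $+\infty$ for $t=0$. At each step, a routine with the largest index makes its next query.

Give each routine its own noise sequence. With probability at least $1-2T^{-2}$, for all routines and all $t\le T$, the first $t$ noise terms have average at most $3\sigma\sqrt{\ln T/t}$ in absolute value. On both events the index of $Q$ is always at least $f^*-C_3\epsilon$. So any routine selected after $t\ge1$ queries has incurred, on those queries, regret at most

$$C_3t\epsilon+(C_3+6\sigma)\sqrt{t\ln T}.$$

Apply this at the last selection of each routine, add $2$ for its last query, and sum using Cauchy–Schwarz. The failure events contribute $O(1)$. ∎

### A.2 The numbers $\gamma_i$, and parts (b) and (c)

Let $\mathcal G_\eta=\{\Gamma\in\mathcal G:\epsilon_\Gamma\ge3\eta\}$, which contains $\max\mathcal G$. For a valid record $i$ and $\Gamma\in\mathcal G_\eta$, the bound $|\hat f_i-f_i|\le\eta\le\epsilon_\Gamma/3$ and (1) give four facts.

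- **(F1)** We have $f_i^*-2\eta\le\hat f_i^*\le f_i^*+\eta$. Every $\eta$-optimal $x\in\mathcal X_i$ has $\hat f_i(x)\ge\hat f_i^*-\epsilon_\Gamma$.
- **(F2)** A $\Gamma$-good cell has $\sup_Qf_i\ge f_i^*-2\epsilon_\Gamma$ and $e(f_i,Q)\le2\epsilon_\Gamma$.
- **(F3)** At most $CTh^{2\nu}/\Gamma$ cells of side $h$ are $\Gamma$-rough.
- **(F4)** Every cell $Q\subset\mathcal X_i$ of level $\ell_T$ has $e(\hat f_i,Q)\le\epsilon_\Gamma$.

Let $q_i$ be the distribution built when $i$ is the target. Say that $\Gamma\in\mathcal G_\eta$ *succeeds for $i$* if

$$q_i(\text{cells that are $\Gamma$-good for }i)\ge\frac1{Z\Gamma}\qquad\text{or}\qquad\hat f_i^*\le2\epsilon_\Gamma.\tag{5}$$

Success is preserved when $\Gamma$ increases, and $\max\mathcal G$ succeeds by the second condition. Let $\tilde\gamma_i$ be the least successful value. Put $\Gamma_i=\tilde\gamma_i/2$ if this number lies in $\mathcal G_\eta$, and $\Gamma_i=1$ otherwise. Thus, whenever $\Gamma_i>1$, it lies in $\mathcal G_\eta$ and both conditions in (5) fail for it.

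With the constant $C_1\ge1$ of (8) below, define $\gamma_i=\max\{1,\Gamma_i/C_1\}$. Then, for $C_2=\max\{2C_1,18\}$,

$$\tilde\gamma_i\le2\Gamma_i+18T\eta^2\le C_2(\gamma_i+T\eta^2).\tag{6}$$

Suppose $\Gamma$ succeeds. We claim that, with probability at least $1-1/T$, the list drawn by $\mathrm{Run}(\Gamma,n)$ meets the hypothesis of Lemma 1 with tolerance $4\epsilon_\Gamma$.

Under the first condition in (5), a good cell is drawn with this probability, and (F2) applies. Under the second, $f_i^*\le3\epsilon_\Gamma$ by (F1). By (1), at most $C_0T$ unit cells contain a point with $|f_i|>T^{-1/2}$. So the added point has value at least $-\epsilon_\Gamma$ with probability at least $1-1/T$. This proves the claim, and Lemma 1 gives

$$\bar R_n\le C\big(n\epsilon_\Gamma+\sqrt{Z\Gamma n}\,\ln T\big).\tag{7}$$

For (b), take $\Gamma=\tilde\gamma_i$ and $n=\lfloor T/L\rfloor$. The average regret of the selected run exceeds that of this run by at most twice the largest absolute noise average among the $L$ runs. That maximum has expectation at most $\sigma\sqrt{L/n}$. Now (3), (6) and (7) give (b).

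For (c), call $\mathrm{Run}(\Gamma,T)$ with the least $\Gamma\in\mathcal G$ that is at least $\min\{C_2\bar\gamma,T\}$. By (6), $\tilde\gamma_i\le\Gamma\le2C_2\bar\gamma$. So $\Gamma$ succeeds, and (7) gives (c).

### A.3 Part (a)

Fix a $(w,D)$-aligned set $I$, with cube $\mathcal C$ and points $x_i^*$. We first find $h\in(0,1]$ with

$$\Pi:=m_h\prod_{i\in I}\max\Big\{1,\frac{\Gamma_i}{m_h}\Big\}\le C_1V_h.\tag{8}$$

**Step 1: choice of resolution.** Let $Q_{i,\ell}\subset\mathcal X_i$ be the level-$\ell$ cell containing $x_i^*$, and let $J_\ell=\{i\in I:\Gamma_i>m_{2^{-\ell}}\}$. Let $\ell$ be the least level such that

$$e(\hat f_i,Q_{i,\ell})\le\epsilon_{\Gamma_i}\qquad\text{for all }i\in J_\ell.$$

By (F4), $\ell\le\ell_T$. Put $h=2^{-\ell}$, $m=m_h$ and $J=J_\ell$, so that $\Pi=m\prod_{i\in J}(\Gamma_i/m)$.

Let $b$ be the least power of two with $b\ge\max\{1,w/h\}$. Then $m\le b^d\le2^dm$ and $bh\le2D$. Some $(\ell,b)$-block $B^*$ contains $\mathcal C$. For each $i\in J$, this block contains $Q_{i,\ell}$, which is $\Gamma_i$-good for $i$ by (F1) and the choice of $\ell$.

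**Step 2: hard tasks multiply the weight of $B^*$.** Let $\mathcal A$ be a seed of $(\ell,b)$-blocks that contains $B^*$. It may be central or owned by any of the $K+1$ tasks. Let $J'$ be $J$ with the owner, if any, removed. We claim that

$$\prod_{i\in J'}\frac{\Gamma_i}m\le3|\mathcal A|.\tag{9}$$

For the analysis, run update (2) on $\mathcal A$ through *all* tasks other than the owner, in increasing order. Let $p_i$ be the distribution just before the update by task $i\in J'$. It depends only on the seed and on records with index less than $i$. Hence it is one of the distributions used in $q_i$. Since $\Gamma_i$ fails (5),

$$\frac{p_i(\mathcal B_i(\Gamma_i))}{S(K+1)(2b)^d}<\frac1{Z\Gamma_i}.$$

By (3) and $(2b)^d\le4^dm$, this gives $p_i(\mathcal B_i(\Gamma_i))<\lambda m/(L\Gamma_i)$.

Since $B^*\in\mathcal B_i(\Gamma_i)$, the update by task $i$ multiplies $p(B^*)$ by at least

$$\frac{\lambda}{L\,p_i(\mathcal B_i(\Gamma_i))}>\frac{\Gamma_i}m.$$

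Every other update multiplies it by at least $1-\lambda$, and $(1-\lambda)^{K+1}\ge1/3$. The weight of $B^*$ starts at $1/|\mathcal A|$ and ends at most $1$. This proves (9).

**Step 3: $\Pi\le CTh^{2\nu}$.** If $\ell=0$ and $J=\emptyset$, then $\Pi=m_1\le T$. In the remaining cases we find a task $k$ with $\Gamma_k>1$ and $m\le2^d\Gamma_k$ for which $Q_{k,\ell}$ is $\Gamma_k$-rough.

- If $\ell\ge1$, minimality gives $k\in J_{\ell-1}$ with $e(\hat f_k,Q_{k,\ell-1})>\epsilon_{\Gamma_k}$. Also $m\le2^dm_{2h}<2^d\Gamma_k$.
- If $\ell=0$, take any $k\in J$. Since (5) fails, $\hat f_k^*>2\epsilon_{\Gamma_k}$. By (F1), $\hat f_k(x_k^*)>\epsilon_{\Gamma_k}$.

The seed $\mathcal A$ owned by $k$ with parameters $(\ell,b,\Gamma_k)$ therefore contains $B^*$. By (F3), $|\mathcal A|\le CTh^{2\nu}/\Gamma_k$. Using (9),

$$\Pi\le\max\{m,\Gamma_k\}\prod_{i\in J\setminus\{k\}}\frac{\Gamma_i}m\le2^d\Gamma_k\cdot3|\mathcal A|\le CTh^{2\nu}.$$

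**Step 4: $\Pi\le C(D/h)^d$.** If $D^d\ge T$, this follows from Step 3. Otherwise take the central seed with $D\le\rho\le2D$. It contains $B^*$, and its size is at most

$$\Big(\frac{2\rho}{bh}+3\Big)^d\le\frac{10^d(D/h)^d}m.$$

Now (9), with $J'=J$, gives the bound. Steps 3 and 4 prove (8).

**Step 5: removing the constant.** If some $\Gamma_i\ge C_1m_h$, replacing all $\Gamma_i$ by $\gamma_i$ lowers $\Pi$ by a factor of at least $C_1$, and (4) holds.

Otherwise all $\gamma_i\le m_h$. Note that $m_{h'}\le(D/h')^d$ for every $h'\in(0,1]$. So (4) holds at $h$ if $m_h\le Th^{2\nu}$. If instead $m_h>Th^{2\nu}$, then $m_1\le T$ and continuity give $h'\in(h,1]$ with $m_{h'}=Th'^{2\nu}=V_{h'}$. By (8), every $\gamma_i\le\max\{1,Th^{2\nu}\}\le m_{h'}$. Hence (4) holds at $h'$. ∎

## Appendix B: Proofs of the lower bounds

Fix a smooth $\phi$ supported in $(-\frac12,\frac12)^d$ with $0\le\phi\le1=\phi(0)$. The *bump* of a cube with center $z$ and side $h$ is $x\mapsto\phi((x-z)/h)$.

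**Lemma 2.** *Let $h,\kappa\in(0,1]$. Split at most $Th^{2\nu}$ disjoint cubes of side $h$ into $N$ nonempty classes of equal size. Put $\epsilon=c_0\kappa\sqrt{N/T}$, and let $g_a$ be $\epsilon$ times the sum of the bumps in class $a$. For a small enough constant $c_0$, all $g_a$ lie in $\mathcal F$. If the target is uniform among them, every algorithm has $\mathbb P(r_T<\epsilon)\le1/N+\kappa$.*

*Proof.* Let $n$ be the class size. Since the supports are disjoint, $\|g_a\|_{H^t}^2\le C\epsilon^2nh^{d-2t}$ for $t=0$ and $t=\lceil s\rceil$. Interpolation gives

$$\|g_a\|_{H^s}^2\le C\epsilon^2nh^{-2\nu}\le Cc_0^2,$$

so $g_a\in\mathcal F$ for small $c_0$.

Let $\mathbb P_0$ and $\mathbb P_a$ be the laws of the interaction under $0$ and $g_a$. Let $T_a$ count the queries in class $a$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\epsilon^2\mathbb E_0T_a/(2\sigma^2)$. Regret below $\epsilon$ requires $\hat x$ to lie in class $a$. By the inequalities of Pinsker and Jensen,

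$$\frac1N\sum_a\mathbb P_a(\hat x\in\text{class }a)\le\frac1N+\frac\epsilon{2\sigma}\sqrt{\frac TN}.$$

It suffices to take $c_0\le2\sigma$. ∎

**Proof of Theorem 2.** Take $h$ satisfying (4), and put

$$b=\max\{1,\lfloor w/h\rfloor\},\qquad n_i=\big\lfloor\max\{1,\gamma_i/m_h\}\big\rfloor,\qquad W=\prod_in_i.$$

Then $2^{-d}m_h\le b^d\le m_h$, so $Wb^d\le V_h$. Since $bh\le D$, the box $[-D,D]^d$ holds at least $(D/(bh))^d\ge W$ disjoint cubes of side $bh$. Label $W$ of them by $u\in\prod_i\{1,\dots,n_i\}$. Divide each into $b^d$ small cubes of side $h$, labeled $(u,z)$ with $1\le z\le b^d$.

For task $i$, classify the small cubes by the pair $(u_i,z)$. This gives $N_i=n_ib^d\ge\gamma_i/2^{d+1}$ classes of equal size. Choose a class $(\theta_i,z_i)$ uniformly, independently over $i$, and let $f_i$ be its function from Lemma 2. As its record take $f_i$ itself, on a fixed region covering all the cubes.

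The large cube labeled $(\theta_0,\dots,\theta_K)$ contains a maximizer of every task. These maximizers are centers of its small cubes, so they lie in a cube of side $(b-1)h\le w$. The tasks are therefore $(w,D)$-aligned. The sources are independent of the target, so Lemma 2 applies conditionally on them and gives the claim. ∎

**Proof of Theorem 3.** By Bertrand's postulate there is a prime $p\in[g/2,g]$. Take $h$ with $V_h=G(D)\ge p^j$. Place $p^j$ disjoint cubes of side $h$ in $[-D,D]^d$, labeled by $\mathbb F_p^j$. Put $\tau=1$ if $j=K+1$, and $\tau=j/(2(K+1))$ otherwise.

For $\theta\in\mathbb F_p^j$, define a task distribution $P_\theta$ as follows. With probability $1-\tau$ the task is $0$. Otherwise draw a uniform nonzero normal vector $a\in\mathbb F_p^j$, classify the labels $u$ by $\langle a,u\rangle$, and take the function of Lemma 2 for the class containing $\theta$. The center of cube $\theta$ maximizes all these tasks.

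Draw $\theta$ uniformly. With probability at least $\pi_j$, the target is nonzero and at most $j-1$ sources are nonzero. This is certain if $j=K+1$, and follows from Markov's inequality otherwise. Given this event, the target's normal lies outside the span of the source normals with probability at least $1-1/p$.

In that case, given all normals and all sources, the target's class is uniform on $\mathbb F_p$. Lemma 2 then gives $r_T\ge c_0\kappa\sqrt{p/T}$ with conditional probability at least $1-1/p-\kappa$. The overall probability is at least $\pi_j(1-\kappa-2/p)$, and some fixed $\theta$ attains at least this average. ∎

## Appendix C: Proofs of the corollaries

We use two observations.

- **(O1)** For i.i.d. tasks and records, each of the $K+1$ leave-one-out problems has the law of one target with $K$ sources.
- **(O2)** If the tasks are random and $\mathbb P(r_T<\epsilon)\le\delta$, then $\mathbb P(\bar r_T<\epsilon/2)\le2\delta$. This is Markov's inequality for the conditional probability of $r_T<\epsilon$.

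**Corollary 1.** Theorem 1 gives $\prod_i\gamma_i\le G(D)$, and $\bar r_T\le2\Lambda\sqrt{\gamma_i/T}$ on target $i$. This proves the first claim. Taking logarithms and using (O1) proves the upper bound in the second.

For the lower bound, apply Theorem 3 with $j=K+1$ and $\kappa=1/\ln T$. Here $g$ grows polynomially in $T$. By (O2), $\bar r_T\ge c\sqrt{g/T}/\ln T$ except with probability $O(1/\ln T)$. Because of the truncation at $T^{-1/2}$, the exceptional event changes the expected logarithm by $O(1)$. ∎

**Corollary 2.** For $D=\infty$ we have $V_h=Th^{2\nu}$. The condition $m_h\le V_h$, which (4) implies, holds exactly on an interval $[h_0,1]$, and $m_{h_0}=V_{h_0}=G(w)$.

If $j$ tasks had $\gamma_i>H_j(w)$, then (4) would give $H_j(w)^j<V_hm_h^{j-1}$ for some $h\in[h_0,1]$. The logarithm of the right side is convex in $\ln h$, so its maximum is at an endpoint. The endpoint values are $G(w)^j$ and $Tv^{j-1}$, a contradiction.

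For $w\ge1$ we have $G(w)=v(T/v)^\alpha$. Hence $H_j(w)=G(w)$ once $j\ge1/\alpha=1+2\nu/d$. Taking $j=1+\lceil2\nu/d\rceil$ gives the second claim.

Finally, let $j=\lceil2\nu/d\rceil<1/\alpha$. The profile with $j$ entries equal to $v(T/v)^{1/j}$ and all others equal to $1$ satisfies (4) at $h=1$. Its large entries exceed $G(w)$ by the factor $(T/v)^{1/j-\alpha}$. Apply Theorem 2 with $\kappa=1/\ln T$, then (O2) and a union bound over these $j$ tasks. For large $T$, some realization makes all of them hard at once. ∎

**Corollary 3.** The algorithm never sees the target's record, so we may choose it. Take the exact restriction of the target to the unit cell containing the maximizer. With $\eta=0$, the target alone is $(0,D)$-aligned. Hence $\gamma_i\le G(D)$, and $\sqrt{G(D)/T}\le(D^d/T)^{\nu/(2\nu+d)}$. ∎

**Corollary 4.** Assign each task that satisfies the hypothesis to one suitable cube. The expected number of unassigned tasks is at most $\beta(K+1)$. Each of the $M$ groups is $(w,\infty)$-aligned, so by Corollary 2 it has at most $j-1$ tasks with $\gamma_i>H_j(w)$. Theorem 1(b) and (O1) complete the proof. ∎
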